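# Minimax Conditional Quantile Estimation for Locally Stationary Functional Time Series: The Roles of Mixing, Nonstationarity and the Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform estimation of conditional quantiles in a Lipschitz regression model with i.i.d. additive errors. The functional covariate is compactly supported, locally stationary and β-mixing with exponent $\gamma>1$, and its small ball probabilities are of order $\phi(h)\lesssim h$. Tinio (2026) stated the rate $h+\sqrt{\log T/(Th\phi(h))}$ for a Nadaraya-Watson estimator. We construct an estimator without tuning parameters that attains this rate for every error law, at levels where the error quantile function is locally Lipschitz and for all $h\to0$ meeting a sharp design condition. For unknown error laws satisfying a scale-regularity condition, we prove a bound that can be polynomially smaller, as it is for uniform and exponential errors. A matching lower bound holds if the local stationarity bound has a first moment or the support is connected. This determines the minimax rate, including logarithmic factors, without entropy or doubling assumptions.

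**2020 Mathematics Subject Classifications:** 62G08, 62M10, 62R10, 62C20

**Key Words and Phrases:** Conditional quantiles; Functional data analysis; Locally stationary time series; Minimax rates; Smoothed Fisher information

## 1. Introduction

Prediction intervals and many measures of risk are read off from conditional quantiles. Kernel methods for estimating them are well developed for finite-dimensional covariates [2] and for stationary functional covariates [3]. In the functional case, uniformity in the covariate is usually obtained from entropy conditions [4].

For nonstationary data, Vogt [5] developed Nadaraya-Watson (NW) regression under local stationarity. Kurisu [6] extended it to locally stationary functional time series (LSFTS), uniformly in time at a fixed curve, and Wasserstein bounds for the conditional law were given in [7]. The work closest to ours is Tinio [1]. Its Theorem 3.1 states that the NW conditional quantile estimator, at a fixed level, has error

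$$\mathcal O_{\mathbb P}(h+a_T),\qquad a_T=\sqrt{\frac{\log T}{Th\phi(h)}},\tag{1.1}$$

uniformly over the support of the covariate and over interior times. No lower bound is given, and the rate involves neither the error law nor the strength of the dependence.

For independent Euclidean data, the error law is known to matter. Adapting to a smooth error density improves constants [8, 9]. Errors with a sharp endpoint allow faster rates [10], which [11] attains adaptively in pointwise and $L_q$ loss, $q<\infty$. Unknown error laws are treated under a Hellinger-type loss in [12], and under shape constraints in location and linear models in [13–15]. These results do not cover uniform loss with functional or dependent covariates.

In this paper we work in the regression model of [1] and improve (1.1) in three ways.

* **A faster rate.** For scale-regular error laws (Definition 2.3), $a_T$ is replaced by $\Lambda^{-1}(a_T)$, where $\Lambda$ is built from the smoothed Fisher information of the errors. For uniform or exponential errors this is of order $a_T^2$. The estimator does not know the error law, and no symmetry or shape is assumed. The bound is also uniform in the level and holds up to the time boundary.
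* **A sharp design condition.** We identify the bandwidths for which a mixing, locally stationary covariate must visit every neighbourhood. The condition $a_T\to0$ of [1] is not enough for a bound that is uniform over the model.
* **Optimality.** We prove a matching lower bound, which holds even if the error law is known.

For example, let $\phi(h)\asymp h^\tau$, let $\gamma>1$ be the mixing exponent, and let $\rho$ be the moment in the definition of local stationarity. Suppose that $\rho\ge1$ or that the support is connected. Then the minimax rate is

$$\Big(\frac{\log T}{T}\Big)^{\frac1{\tau+1+\zeta}}+\Big(\frac{\log T}{T}\Big)^{\frac1{\tau+1+\tau/\gamma}}+T^{-\frac{\rho}{\rho+\tau}},\tag{1.2}$$

with $\zeta=2$ for Gaussian errors and $\zeta=1$ for uniform or exponential errors. The best value of (1.1) is $(\log T/T)^{1/(\tau+3)}$ in all these cases.

We borrow several ideas. Smoothed Fisher information was used for location estimation in [16]. Choosing the simplest function whose residuals pass local tests follows [17]. Summing covariances over disjoint sets under β-mixing is in the spirit of [18], and Markov chains with long holding times are a standard source of counterexamples for mixing sequences [22].

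Section 2 collects preliminaries. Section 3 defines the estimator and gives the main results, Section 4 treats examples, and Section 5 concludes. The lemmas are proved in Appendix A.

**Notation.** The positive constants $c,C$ may change from line to line. They may depend on the error law and on the constants in the assumptions, but not on $T$. The symbols $\lesssim$ and $\asymp$ refer to such constants. For a measure $\pi$ and a function $f$, we write $\pi*f(v)=\int f(v-s)\,\pi(ds)$. The $\mathcal N(0,\sigma^2)$ density is $n_\sigma$, and $W$ is a standard normal variable independent of everything else. The Hellinger distance is given by $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

## 2. Preliminaries

### 2.1. Local stationarity

Let $(\mathscr H,d)$ be a semi-metric space, so that $d$ is symmetric and satisfies the triangle inequality. As in [1], we observe

$$Y_{t,T}=m(t/T,X_{t,T})+\varepsilon_t,\qquad t=1,\dots,T,\tag{2.1}$$

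where the errors are i.i.d. and independent of the covariates. Their law, distribution function and quantile function are $P$, $F$ and $Q$. We put $Y_t=Y_{t,T}$, $Z_t=(t/T,X_{t,T})$ and
$$D\big((u,x),(u',x')\big)=|u-u'|\vee d(x,x').$$
The conditional quantile at $z=(u,x)$ is $q_\alpha(z)=m(z)+Q(\alpha)$.

**Definition 2.1** ([6]). *The array $\{X_{t,T}\}$ is locally stationary with constants $\rho,C_U>0$ if, for each $u\in[0,1]$, there are a strictly stationary process $\{X_t(u)\}$ and variables $U_{t,T}(u)\ge0$ such that*
$$d(X_{t,T},X_t(u))\le\big(|t/T-u|+1/T\big)U_{t,T}(u),\qquad \mathbb E\,U_{t,T}(u)^\rho\le C_U .$$

### 2.2. Small ball probability

Let $B(x,h)$ be the closed ball of radius $h$ about $x$. We shall assume that its probability is of order $\phi(h)$. The function $\phi$ is called *doubling* if $\phi(2h)\lesssim\phi(h)$.

Our two theorems do not need doubling, so they allow infinite-dimensional supports. An example is the random curve $\sum_k k^{-2}\cos(2\pi k\,\cdot+\vartheta_k)$ in $L^2[0,1]$, with independent uniform phases $\vartheta_k$. Its small ball probability is the same at all points of its support and decays faster than any power.

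### 2.3. Mixing condition

**Definition 2.2.** *The coefficient $\beta(k)$ is the supremum, over $t$ and $T$, of the total variation distance between the joint law of $(X_{s,T})_{s\le t}$ and $(X_{s,T})_{s\ge t+k}$ and the product of their laws.*

By induction, the joint law of $n$ successive blocks at mutual distance at least $k$ is within $(n-1)\beta(k)$, in total variation, of the product of their laws [19].

### 2.4. Smoothed Fisher information

Let $f_\sigma=P*n_\sigma$, and define

$$I(\sigma)=\int\frac{(f_\sigma')^2}{f_\sigma},\qquad I^\circ(\sigma)=\int_{|y|\le\sigma^{-2/3}}\frac{(f_\sigma')^2}{f_\sigma},\qquad \Lambda(h)=1\wedge\int_0^h\sqrt{I(\sigma)}\,d\sigma .$$

Convolution decreases Fisher information, so $I$ is nonincreasing and $0<I(\sigma)\le\sigma^{-2}$. Hence

$$\Lambda(h)\ge h\sqrt{I(h)}\ge h\sqrt{I(1)},\qquad 0<h\le1.\tag{2.2}$$

The function $\Lambda$ is continuous and nondecreasing on $(0,\infty)$. We put $\Lambda^{-1}(a)=\inf\{h>0:\Lambda(h)\ge a\}$. By (2.2), $\Lambda^{-1}(a)\lesssim a$ for small $a$.

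**Definition 2.3.** *The law $P$ is scale-regular if there is $\kappa<\infty$ such that $\Lambda(h)^2\le\kappa h^2I^\circ(h)$ for all small $h$.*

Section 4 shows that this class contains all laws with finite Fisher information and many with infinite Fisher information.

**Lemma 2.1.** *Let $s_\sigma=f_\sigma'/f_\sigma$ and $J(\sigma)=\int (f_\sigma'')^2/f_\sigma$, and let $P_v$ be the translate of $P$ by $v$. For every $P$,*
$$J(\sigma)\le\frac{4I(\sigma/2)}{3\sigma^2},\qquad \int s_\sigma^4f_\sigma\le\frac94J(\sigma),\qquad \sup_{|v|\le h}d_H(P,P_v)\le3\Lambda(h).$$

## 3. Consistency and optimality of the estimator

In model (2.1), the residuals have the same law in every neighbourhood. We use half of the sample to learn test functions that detect small shifts of this law. On the other half, we fit a function whose residuals these tests cannot tell apart from one neighbourhood to another.

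Call odd indices *training* indices and even indices *validation* indices. Let $\mathcal G=\{2^{-k}:k\ge0\}\cap[1/T,1]$. The *cell* with centre $Z_s$ and radius $b\in\mathcal G$ is
$$\Gamma=\{t:\ t\equiv s \ (\mathrm{mod}\ 2),\ D(Z_t,Z_s)\le b\}.$$
For a function $\psi$ and an integer $k$, put

$$\psi_k=\psi+k\psi^2,\qquad M^\psi_{\Gamma,k}(a)=\frac1{|\Gamma|}\sum_{t\in\Gamma}\psi_k(Y_t-a),\qquad \delta_\Gamma=\frac{10\log T}{|\Gamma|}.$$

For $b\in\mathcal G$, choose greedily, in order of time, a maximal set of training points at mutual distances greater than $2b$. Let $\mathcal P_b$ be the family of their cells of radius $b$. These cells are disjoint.

For dyadic $\sigma\le1$, fix a smallest subset $\mathcal N_\sigma$ of
$$\mathcal F_\sigma=\big\{g*n_\sigma:\ |g|\le1/20,\ g=0\text{ outside }[-\sigma^{-2/3},\sigma^{-2/3}]\big\}$$
that is a $\sigma^3$-net of $\mathcal F_\sigma$ in the supremum norm. It is finite by the Arzelà-Ascoli theorem.

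**Definition 3.1.** *For $(b,r,\sigma)\in\mathcal G^3$, let $\hat\psi_{b,r,\sigma}$ maximize over $\psi\in\mathcal N_\sigma$ the score*
$$\min_{\Gamma\in\mathcal P_b}\ \max_{|a|\le T/4}\Big\{\min_{r/2\le w\le3r}M^\psi_{\Gamma,-3}(a+w)-\max_{r/2\le w\le3r}M^\psi_{\Gamma,3}(a-w)\Big\},\tag{3.1}$$
*with ties broken in a fixed order. The list $\mathcal L$ consists of these functions and of the functions $-\frac\lambda{20}\tanh$, $\lambda\in\mathcal G$.*

**Definition 3.2.** *A function $g$ on the validation points is $\ell$-admissible if $|g|\le\ell$, $g$ is $\ell$-Lipschitz, and the following holds. For any two validation cells $\Gamma,\Gamma'$ with the same radius $b$ and centres $z,z'$, there are probability measures $\pi,\pi'$ on $[-\ell b,\ell b]$ such that*
$$\pi*M^\psi_{\Gamma,-1}(g(z)+v)-\delta_\Gamma\ \le\ \pi'*M^\psi_{\Gamma',1}(g(z')+v)+\delta_{\Gamma'}\tag{3.2}$$
*for all $\psi\in\mathcal L$ and $|v|\le T/2$.*

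*Take the smallest positive integer $\ell\le T/4$ for which an admissible function exists. Let $g$ be the lexicographically first element of the compact set of $\ell$-admissible functions, and put*
$$\hat m(z)=\min_{t\text{ even}}\{g(Z_t)+\ell D(z,Z_t)\}.$$
*If there is no such $\ell$, put $\hat m=0$. The conditional quantile estimator is*
$$\hat q_\alpha(z)=\hat m(z)+\hat Q(\alpha),$$
*where $\hat Q$ is the empirical quantile function of the residuals $Y_t-\hat m(Z_t)$, $1\le t\le T$.*

The estimator uses only the data and the semi-metric.

### 3.1. Assumptions

**Assumption 3.1** (Local stationarity). *The covariates satisfy Definition 2.1, and $X_{t,T}$ and $X_t(u)$ take values in a compact set $S$. We write $\mathcal Z=[0,1]\times S$.*

**Assumption 3.2** (Small balls). *There is a positive nondecreasing function $\phi$ with $\phi(h)\le C_\phi h$ such that, for all $(u,x)\in\mathcal Z$ and $0<h\le1$,*
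$$\phi(h)\le\mathbb P\big(X_t(u)\in B(x,h)\big)\le C_\phi\,\phi(h).$$

**Assumption 3.3** (Mixing). *$\beta(k)\le Ak^{-\gamma}$ for some $A>0$ and $\gamma>1$.*

**Assumption 3.4** (Regression function). *For a positive integer $L$, the function $m$ is $L$-Lipschitz on $\mathcal Z$ and $|m|\le L$.*

Assumptions 3.1 and 3.2 are those of [1], restricted to $S$ and with the surrogate density absorbed into the constants. That paper also takes $\phi(h)=o(h)$ and $\gamma>2$. Assumption 3.4 corresponds to its Lipschitz condition on the conditional distribution function, because $\sup_y|F(y+s)-F(y)|\ge c(|s|\wedge1)$ for every $F$.

Let $\mathcal M$, assumed nonempty, be the set of regression functions and covariate laws that satisfy these assumptions with $S$, $\phi$ and all constants fixed. Our design condition on $h\in(0,1)$ is

$$Th\,\phi(h)^{1+1/\gamma}\ge\log(1/h)\qquad\text{and}\qquad (Th)^\rho\phi(h)\ge1.\tag{D}$$

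It is preserved when $h$ increases. For $h\le1/e$, its first inequality gives $Th\phi(h)\ge\phi(h)^{-1/\gamma}$. Since also $Th\phi(h)\gtrsim T\phi(h)^2$, that inequality implies

$$Th\phi(h)\gtrsim T^{1/(2\gamma+1)},\qquad\text{and hence } a_T\to0.\tag{3.3}$$

### 3.2. Uniform convergence

Let $Q_T$ be the empirical quantile function of the unobserved errors. Then $m+Q_T(\alpha)$ is the estimator available to someone who knows $m$.

**Theorem 3.1.** *Let Assumptions 3.1–3.4 hold, and let $h=h_T\to0$ satisfy* (D). *Put*
$$\epsilon_T=\begin{cases}h+\Lambda^{-1}(a_T)&\text{if $P$ is scale-regular,}\\ h+a_T&\text{for any other }P.\end{cases}$$
*There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal M$,*
$$\sup_{0<\alpha<1}\ \sup_{z\in\mathcal Z}\big|\hat q_\alpha(z)-m(z)-Q_T(\alpha)\big|\le C\epsilon_T.\tag{3.4}$$
*If $Q$ is Lipschitz on a neighbourhood of a compact set $\mathcal A\subset(0,1)$, then in the same sense*
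$$\sup_{\alpha\in\mathcal A}\ \sup_{z\in\mathcal Z}|\hat q_\alpha(z)-q_\alpha(z)|\le C\epsilon_T.\tag{3.5}$$

The proof rests on three lemmas, which are proved in Appendix A. Let $N(b)$ be the smallest number of points $Z_t$ of a given parity within distance $b$ of $z$, the minimum being over both parities and all $z\in\mathcal Z$.

**Lemma 3.1.** *For every $K\ge1$ there is $C_*\ge1$ such that, if $h\to0$ satisfies* (D), *then $N(C_*h)\ge KTh\phi(h)$ with probability tending to one, uniformly over $\mathcal M$.*

Put $P_k^\psi(v)=\mathbb E\,\psi_k(\varepsilon_1-v)$, with $\psi$ held fixed. For a cell $\Gamma$ with centre $z$ and radius $b$, let $\mu_\Gamma$ be the empirical law of $m(Z_t)-m(z)$, $t\in\Gamma$. It is supported in $[-Lb,Lb]$. Call the pair $(\psi,\Gamma)$ *faithful* if

$$\mu_\Gamma*P^\psi_{k-1}(v)-\delta_\Gamma\le M^\psi_{\Gamma,k}(m(z)+v)\le\mu_\Gamma*P^\psi_{k+1}(v)+\delta_\Gamma\tag{3.6}$$

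whenever $|k|\le3$ and $|m(z)+v|\le T$.

**Lemma 3.2.** *Let $T\ge60$, and let $\psi$ be a fixed $T$-Lipschitz function with $|\psi|\le1/20$. Given the covariates, each pair $(\psi,\Gamma)$ is faithful with probability at least $1-T^{-5}$. These events are independent for disjoint cells.*

**Lemma 3.3.** *We have $\log|\mathcal N_\sigma|\le C\sigma^{-2}$. If $P$ is scale-regular, there are $c_0,\sigma_0>0$ and a dyadic $\theta\le1$ with the following property. For every dyadic $\sigma\le\sigma_0$ and $r=\theta\sigma$, some $\psi=\psi^*_\sigma\in\mathcal N_\sigma$ satisfies*
$$P^\psi_{-4}(w)-P^\psi_4(-w')\ge c_0\Lambda(\sigma)^2\qquad\text{for all }w,w'\in[r/4,4r].$$

*Proof of Theorem 3.1.* Let $e=\hat m-m$ and $\operatorname{osc}e=\sup_{\mathcal Z}e-\inf_{\mathcal Z}e$. The number $\hat q_\alpha(z)$ is the empirical $\alpha$-quantile of $m(z)+\varepsilon_t+e(z)-e(Z_t)$, $t\le T$. So the left side of (3.4) is at most $\operatorname{osc}e$.

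Under the condition on $Q$, the Dvoretzky-Kiefer-Wolfowitz inequality gives $\sup_{\mathcal A}|Q_T-Q|=\mathcal O_{\mathbb P}(T^{-1/2})$. This is $o_{\mathbb P}(h)$, since $Th^2\gtrsim Th\phi(h)\to\infty$. It therefore suffices to prove $\operatorname{osc}e\le C\epsilon_T$.

If $P$ is scale-regular, replace $h$ by $h\vee\Lambda^{-1}(a_T)$, which still tends to zero and satisfies (D). In that case we may assume $a_T\le\Lambda(h)$, and we must show $\operatorname{osc}e\le Ch$.

Take $K=1+80/c_0$ in the scale-regular case and $K=1$ otherwise. Let $b\in\mathcal G\cap[C_*h,2C_*h)$. By Lemma 3.1, we may condition on covariates for which $N(b)\ge KTh\phi(h)$. Every cell of radius $b$ then has $\delta_\Gamma\le\delta:=10a_T^2/K$.

**Step 1. A comparison inequality.** The list $\mathcal L$ is independent of the validation errors. There are $\mathcal O(T\log^4T)$ pairs consisting of a listed function and a validation cell. By Lemma 3.2, we may assume that all of them are faithful.

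Then $m$ is $L$-admissible. Indeed, take $\pi=\mu_{\Gamma'}$ and $\pi'=\mu_\Gamma$ in (3.2). Since convolution is commutative, (3.6) shows that $\mu_\Gamma*\mu_{\Gamma'}*P_0^\psi(v)$ lies between the two sides.

Thus the selected $\ell$ is at most $L$. Consequently $e$ is $2L$-Lipschitz, and $|e|\le2L$ at validation points. Choose validation points $z,z'$ that maximize $\Delta=e(z)-e(z')$. Every point of $\mathcal Z$ is within $b$ of a validation point, so
$$\operatorname{osc}e\le\Delta+4Lb.\tag{3.7}$$

Apply (3.2) and (3.6) to the cells of radius $b$ at $z$ and $z'$, and shift $v$ by $(e(z)+e(z'))/2$. The probability measures $\nu=\pi*\mu_\Gamma$ and $\nu'=\pi'*\mu_{\Gamma'}$ are supported in $[-2Lb,2Lb]$, and we obtain

$$\nu*P^\psi_{-2}(v+\Delta/2)-\nu'*P^\psi_2(v-\Delta/2)\le4\delta\tag{3.8}$$

for all $\psi\in\mathcal L$ and $|v|\le T/2-2L$.

**Step 2. An arbitrary error law.** Take $\psi=-\frac\lambda{20}\tanh$ with $\lambda\in\mathcal G\cap[\sqrt\delta,2\sqrt\delta)$. The function $P_0^\psi(v)=\frac\lambda{20}\mathbb E\tanh(v-\varepsilon_1)$ is increasing, and its derivative is at least $c\lambda$ on $[-1,1]$. If $w=\Delta/2-2Lb$ is positive, then (3.8) at $v=0$ gives
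$$2c\lambda(w\wedge1)\le P_0^\psi(w)-P_0^\psi(-w)\le4\lambda^2+4\delta.$$
Since $\delta\to0$, it follows that $\Delta\le C(h+a_T)$. With (3.7), this proves the bound $C(h+a_T)$ for every $P$.

**Step 3. The training events.** Now let $P$ be scale-regular, and let $\mu$ be the law of $X_1(0)$. The balls of radius $3b$ about the centres of $\mathcal P_b$ cover $\mathcal Z$. Each has $(\mathrm{Leb}\otimes\mu)$-measure at most $18C_\phi^2b^2$, so $|\mathcal P_b|\ge cb^{-2}$.

With probability tending to one, the following hold for all dyadic $\sigma\in[b,\sigma_0]$:

1. $(\psi^*_\sigma,\Gamma)$ is faithful for every $\Gamma\in\mathcal P_b$;
2. for every $\psi\in\mathcal N_\sigma$, the pair $(\psi,\Gamma)$ is faithful for at least one $\Gamma\in\mathcal P_b$.

Indeed, by Lemmas 3.2 and 3.3 the probability of failure is at most
$$|\mathcal G|\big\{T^{-4}+\exp(Cb^{-2}-5cb^{-2}\log T)\big\}\to0 .$$

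**Step 4. The faster rate.** Suppose that $\Delta\ge16Lb$. Choose a dyadic $r\in[\Delta/4,\Delta/2]$, so that $Lb\le r/4$, and put $\sigma=r/\theta$. By Step 2, $\sigma\le\sigma_0\wedge1$ for large $T$. Since $\sigma\ge h$,
$$\eta:=c_0\Lambda(\sigma)^2\ge c_0a_T^2>8\delta .$$

In (3.1), take $a$ to be the value of $m$ at the centre of $\Gamma$. Property 1 and Lemma 3.3 then show that $\psi^*_\sigma$ has score at least $\eta-2\delta$. The same is therefore true of $\psi=\hat\psi_{b,r,\sigma}$.

By property 2, $(\psi,\Gamma_0)$ is faithful for some $\Gamma_0\in\mathcal P_b$. Applying (3.6) in that cell, we find $v_0$ with $|v_0|\le T/4+L$ such that

$$\mu_{\Gamma_0}*P^\psi_{-2}(v_0+w)-\mu_{\Gamma_0}*P^\psi_2(v_0-w')\ge\eta-4\delta\qquad\text{for all }w,w'\in[r/2,3r].\tag{3.9}$$

Now put $v=v_0-s$ in (3.8) and integrate with respect to $\mu_{\Gamma_0}(ds)$. We have $\Delta/2\in[r,2r]$, and $\nu,\nu'$ are supported in $[-r/2,r/2]$. So by (3.9), the integrated left side is at least $\eta-4\delta>4\delta$. This contradicts (3.8).

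Hence $\Delta<16Lb$, and (3.7) gives $\operatorname{osc}e\le20Lb\le Ch$. ∎

### 3.3. Minimax optimality

Define
$$r_T=\inf\big\{h\in(0,1):\ h\text{ satisfies (D) and }Th\phi(h)\Lambda(h)^2\ge\log T\big\}.\tag{3.10}$$
Then $r_T\to0$, and $Tr_T\ge\log T$.

**Theorem 3.2.** *Suppose that $\rho\ge1$ or that $S$ is connected. For every error law $P$ there is $c>0$ such that, for every $\alpha\in(0,1)$,*
$$\liminf_{T\to\infty}\ \inf_{\tilde q}\ \sup_{\mathcal M}\ \mathbb P\Big(\sup_{z\in\mathcal Z}|\tilde q(z)-q_\alpha(z)|\ge cr_T\Big)\ge\frac12 .$$
*The infimum is over all estimators, which may depend on $P$ and $\mathcal M$.*

*If in addition $P$ is scale-regular and $Q$ is Lipschitz near $\alpha$, then $r_T$ is the minimax rate, and $\hat q_\alpha$ attains it.*

The proof uses a converse to Lemma 3.1. Fix $x_0\in S$, and put $u_j=(4j-1)h$ for $1\le j\le1/(4h)$.

**Lemma 3.4.** *There is $c_1>0$ with the following property. Let $h\to0$ and $Th\to\infty$, and suppose that either*

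*(i) $Th\phi(h)^{1+1/\gamma}\le c_1\log(1/h)$, or*

*(ii) $S$ is connected and $(Th)^\rho\phi(h)\le c_1$.*

*Then for each $T$ one can choose a covariate law allowed in $\mathcal M$ so that, with probability tending to one, one of the open $D$-balls of radius $h$ about the points $(u_j,x_0)$ contains no $Z_t$.*

*Proof of Theorem 3.2.* The upper bound is Theorem 3.1 with $h=2r_T$.

For the lower bound, put $r=r_T/2$ and $h=c_2r$, where $c_2\le1/2$ is a small constant. Given points $z_1,\dots,z_n\in\mathcal Z$ at mutual distances at least $2h$, let
$$m_\omega(z)=\max_i\ \omega_i\big(h-D(z,z_i)\big)_+,\qquad\omega\in\{0,1\}^n.$$
These functions satisfy Assumption 3.4. Draw $\omega$ uniformly, independently of the covariates and errors. An estimator with uniform error below $h/2$ recovers $\omega$ by rounding. It is thus enough to show that no rule recovers $\omega$ with probability above $1/2+o(1)$.

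One of the conditions in (3.10) fails at $r$. By passing to subsequences, we may treat two cases separately.

*Case 1:* (D) *fails at $r$.* If $\rho\ge1$, the first inequality of (D) implies the second for small $r$, so the first must fail. Hence Lemma 3.4 applies to $h$ when $c_2$ is small. Take $z_j=(u_j,x_0)$. Whenever one of the balls is empty, the data carry no information about the corresponding $\omega_j$. The probability of recovery is therefore at most $1/2+o(1)$.

*Case 2:* (D) *holds at $r$, and $Tr\phi(r)\Lambda(r)^2<\log T$.* By (3.3), $\Lambda(r)\to0$. Take any covariate law in $\mathcal M$ and condition on the covariates.

A maximal set $\{x_i\}\subset S$ with mutual distances greater than $2h$ has at least $1/(C_\phi\phi(r))$ elements, by Assumption 3.2. Use all the points $(u_j,x_i)$ as centres. By (2.2), their number satisfies
$$n\ge\frac{c}{h\phi(r)}\ge c\big(r^3\phi(r)\big)^{-1/3}\gtrsim(T/\log T)^{1/3}.$$

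The open balls of radius $h$ about the centres are disjoint. So at least half of them contain at most $2T/n\le Cc_2Tr\phi(r)$ observations, where $C$ does not depend on $c_2$.

The Bayes error for two equally likely laws is at least a quarter of their squared Hellinger affinity [21, Chapter 2]. By Lemma 2.1, the Bayes error for the coordinate of $\omega$ attached to such a ball is at least
$$\tfrac14\big(1-\tfrac92\Lambda(r)^2\big)^{4T/n}\ge\tfrac14T^{-Cc_2}\ge\tfrac14T^{-1/4}$$
when $c_2$ is small. Given the covariates, the experiments for different coordinates are independent. The probability of recovering all of them is therefore at most $\exp(-nT^{-1/4}/8)\to0$. ∎

### 3.4. Bandwidth condition for the Nadaraya-Watson estimator

Lemmas 3.1 and 3.4 also show when (1.1) holds for the NW estimator. Let $K_1$ on $\mathbb R$ and $K_2$ on $[0,\infty)$ be nonnegative Lipschitz kernels, positive at $0$ and zero for $|v|\ge1$. Let $H$ be a distribution function with a finite first moment. The NW conditional quantile inverts
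$$\hat F(y|z)=\sum_tw_t(z)H\Big(\frac{y-Y_t}h\Big),\qquad w_t(u,x)\propto K_1\Big(\frac{u-t/T}h\Big)K_2\Big(\frac{d(x,X_{t,T})}h\Big),$$
where the weights sum to one.

**Proposition 3.1.** *Let Assumptions 3.1–3.4 hold, with $\phi$ doubling and $F$ Lipschitz. Let $Q$ and $\mathcal A$ be as in* (3.5). *If $h\to0$ satisfies* (D) *with both right sides multiplied by a large enough constant, then the NW estimator satisfies* (1.1) *uniformly over $\mathcal A$, $\mathcal Z$ and $\mathcal M$.*

*In contrast, under the conditions and covariate laws of Lemma 3.4, its denominator vanishes somewhere in $\mathcal Z$ with probability tending to one.*

*Proof.* The second statement is immediate from Lemma 3.4.

For the first, doubling allows us to apply Lemma 3.1 to a small multiple of $h$. With probability tending to one, the denominator is then at least $cTh\phi(h)$ on all of $\mathcal Z$. Condition on such covariates. We have
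$$\sum_tw_t(z)^2\le \frac{C}{Th\phi(h)},\qquad \sum_t|w_t(z)-w_t(z')|\le CT^2D(z,z'),$$
and the conditional mean of $\hat F(y|z)$ is within $Ch$ of $F(y-m(z))$.

By doubling and Assumption 3.2, $\mathcal Z$ has a $T^{-3}$-net of polynomial size. Apply Hoeffding's inequality at each net point $z$ and each $y=m(z)+Q(k/T)$, $0<k<T$. A union bound and monotonicity in $y$ give
$$\sup_{y,z}|\hat F(y|z)-F(y-m(z))|\le C(h+a_T)$$
with probability tending to one. Inverting this bound and using the Lipschitz property of $Q$ completes the proof. ∎

## 4. Examples

For $-h^{-2/3}\le y_1<y_2\le h^{-2/3}$, the Cauchy-Schwarz inequality gives
$$\big(f_h(y_2)-f_h(y_1)\big)^2\le I^\circ(h)\int_{y_1}^{y_2}f_h.\tag{4.1}$$
The following laws are scale-regular.

**Finite Fisher information.** Here $I$ is bounded, and $P$ has a continuous nonconstant density. By (4.1), $I^\circ(h)\ge c$ for small $h$. Thus $\Lambda(h)^2\asymp h^2\asymp h^2I^\circ(h)$. No moment is needed.

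**Gamma and uniform errors.** Let $P$ be a Gamma law with shape $\zeta\in(0,2)$ and density $f$. Then $f_h(0)\gtrsim h^{\zeta-1}$, $f_h(-1)$ is exponentially small, and $\int_{-\infty}^0f_h\lesssim h^\zeta$. So (4.1) gives $I^\circ(h)\gtrsim h^{\zeta-2}$.

For the converse, write $f=f(1-\chi)+f\chi$ with $\chi(y)=(1\wedge(y/h-1)_+)^2$. The first part has mass $\mathcal O(h^\zeta)$, so its information after smoothing is $\mathcal O(h^{\zeta-2})$. Direct integration gives the same bound for the second part before smoothing. Since Fisher information is subadditive, $I(h)\lesssim h^{\zeta-2}$.

Hence $\Lambda(h)^2\asymp h^\zeta$, and Theorem 3.1 gives the rate
$$h+\Big(\frac{\log T}{Th\phi(h)}\Big)^{1/\zeta}.$$
The same argument applies to translates of these laws, and to uniform laws with $\zeta=1$. For $\zeta\ge1$ the density is bounded, as [1] requires.

**Regularly varying information.** Suppose that $\mathbb E|\varepsilon_1|^3<\infty$ and that $I$ is regularly varying at zero with index greater than $-2$. Karamata's theorem gives $\Lambda(h)^2\asymp h^2I(h)$. Since $hs_h(y)=-\mathbb E[W\mid\varepsilon_1+hW=y]$, we also have
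$$I(h)-I^\circ(h)\le h^{-2}\,\mathbb E\big[W^2;\ |\varepsilon_1+hW|>h^{-2/3}\big]\to0 .$$

**The resulting rates.** If $\phi(h)\asymp h^\tau$ and $\Lambda(h)^2\asymp h^\zeta$, solving (3.10) gives (1.2). Take $\rho\ge1$.

* For uniform or exponential errors and $\gamma\ge\tau$, the minimax rate is $(\log T/T)^{1/(\tau+2)}$. This is polynomially faster than (1.1) at any bandwidth.
* For Gaussian errors and $\gamma\ge\tau/2$, the best value of (1.1) is minimax.
* For $\gamma<\tau/2$, no estimator attains the best value of (1.1) uniformly over $\mathcal Z$ and $\mathcal M$, whatever the error law.

## 5. Conclusion

Under the conditions of Theorem 3.2, three things limit the uniform accuracy of conditional quantile estimation for LSFTS: the information in the error law, long absences of a mixing covariate from a small ball, and the error of the stationary approximation. For scale-regular errors, one estimator reaches all three limits without knowing any of them.

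The construction relies on additive i.i.d. errors and searches over large finite sets, and we make no claim of computational efficiency. For error laws that are not scale-regular, our upper and lower bounds need not agree.

## A. Proofs of the lemmas

### A.1. Proof of Lemma 2.1

Write $f=f_\sigma$ and $s=s_\sigma$, and put $\sigma'=\sqrt3\sigma/2$. Since $f''=f_{\sigma/2}'*n_{\sigma'}'$, the Cauchy-Schwarz inequality gives
$$\frac{(f'')^2}{f}\le\frac{(f_{\sigma/2}')^2}{f_{\sigma/2}}*\frac{(n_{\sigma'}')^2}{n_{\sigma'}} .$$
Integrating proves the first bound.

The second bound is of the type found in [20]. Both $s$ and $f''/f$ are conditional expectations of polynomials in $W$, so they have all moments under $f$. We may therefore integrate the identity $(fs^3)'=3s^2f''-2fs^4$ over $\mathbb R$. This gives
$$\int s^4f=\tfrac32\int s^2f''\le\tfrac32\Big(\int s^4f\Big)^{1/2}J(\sigma)^{1/2}.$$

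For the third bound, the heat equation $\partial_\sigma f_\sigma=\sigma f_\sigma''$ gives
$$\|\partial_\sigma\sqrt{f_\sigma}\|_2=\tfrac\sigma2\sqrt{J(\sigma)}\le\sqrt{I(\sigma/2)/3}.$$
Integrate in $\sigma$ and use the lower semicontinuity of $d_H$ under weak convergence. This yields $d_H(P,f_h)\le\frac2{\sqrt3}\int_0^h\sqrt I$.

A shift by $|v|\le h$ moves $\sqrt{f_h}$ by at most $\frac h2\sqrt{I(h)}\le\frac12\int_0^h\sqrt I$ in $L^2$. The triangle inequality now gives $d_H(P,P_v)\le3\int_0^h\sqrt I$. Since also $d_H\le\sqrt2$, the bound follows. ∎

### A.2. Proof of Lemma 3.1

**Step 1. Disjoint balls.** Put $\lambda=1+(2C_U)^{1/\rho}$ and $p=\phi(h)/2$. Definition 2.1 at $u=t/T$, Markov's inequality and (D) give, for $x\in S$,
$$\mathbb P\big(X_{t,T}\in B(x,\lambda h)\big)\ge\phi(h)-\tfrac12(Th)^{-\rho}\ge p .$$

Take a maximal set $\{x_j\}\subset S$ with mutual distances greater than $2\lambda h$. The balls $B_j=B(x_j,\lambda h)$ are disjoint, so there are at most $1/p$ of them. Every ball $B(x,3\lambda h)$ with $x\in S$ contains one of them. Define
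$$\xi_{jt}=\frac{p\,\mathbf 1\{X_{t,T}\in B_j\}}{\mathbb P(X_{t,T}\in B_j)}\in[0,1],\qquad\text{so that }\mathbb E\,\xi_{jt}=p.$$

**Step 2. One block.** Let $K'\ge4K$ be a large constant, and put $n=\lceil\log(1/h)\rceil$ and $q=\lceil K'Th/n\rceil$. By (D), $q\phi(h)^{1+1/\gamma}\ge K'/2$.

Fix a parity, and cut the indices of that parity into consecutive blocks of $q$ elements, discarding any remainder. Call $j$ *deficient* in a block $G$ if $\sum_{t\in G}\xi_{jt}<qp/2$. Let $\pi_j(G)$ be the probability of this event.

Let $\mathcal J$ be any set of $k$ of the indices $j$. By disjointness, $\sum_{j\in\mathcal J}\xi_{js}\xi_{jt}$ is a $[0,1]$-valued function of $(X_{s,T},X_{t,T})$. Hence, for $s\ne t$,
$$\sum_{j\in\mathcal J}\operatorname{Cov}(\xi_{js},\xi_{jt})\le (kp)\wedge\beta(|s-t|).$$
For $s=t$, the sum is at most $kp\le1$. Since $\gamma>1$, it follows that
$$\sum_{j\in\mathcal J}\operatorname{Var}\Big(\sum_{t\in G}\xi_{jt}\Big)\le Cq(kp)^{1-1/\gamma}.$$

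Apply Chebyshev's inequality, with $\mathcal J$ indexing the $k$ largest of the numbers $\pi_j(G)$. The $k$-th largest is at most their average, and so at most
$$\frac{Ck^{-1/\gamma}}{qp^{1+1/\gamma}}\le\frac{Ck^{-1/\gamma}}{K'} .$$
For large $K'$ and $n\ge2\gamma$, we conclude that
$$\sum_j\pi_j(G)^n\le2\cdot32^{-n}.\tag{A.1}$$

**Step 3. All blocks.** Keep every other block. The joint law of the kept blocks differs in total variation from the product of their laws by at most
$$(T/q)\beta(q)\le C(n/h)\phi(h)^{1+\gamma}\le Cnh^\gamma\to0.$$
We may therefore treat them as independent.

Call $2n$ consecutive kept blocks a *run*. By Hölder's inequality and (A.1), the probability that some $j$ is deficient in at least $n$ blocks of a given run is at most
$$\binom{2n}{n}\max_{G_1,\dots,G_n}\sum_j\prod_{i=1}^n\pi_j(G_i)\le2\cdot8^{-n}\le2h^2.$$
There are at most $n/h$ runs. So, with probability tending to one, every run visits every $B_j$ at least $nqp/2\ge KTh\phi(h)$ times.

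Finally, $nq\le2K'Th$. Hence, for a large constant $C_*\ge3\lambda$, each interval $[u-C_*h,u+C_*h]\cap[0,1]$ with $u\in[0,1]$ contains the rescaled times of a whole run. Applying the argument to both parities proves the lemma. ∎

### A.3. Proof of Lemma 3.2

For $|k|\le3$ we have $|\psi_k|\le1.15|\psi|\le0.06$. Therefore
$$e^{\psi_k}\le1+\psi_k+\psi^2=1+\psi_{k+1},\qquad e^{-\psi_k}\le1-\psi_k+\psi^2=1-\psi_{k-1}.$$

Given the covariates, the $Y_t$ are independent, and $M^\psi_{\Gamma,k}(m(z)+v)$ has mean $\mu_\Gamma*P^\psi_k(v)$. Fix $k$ and $v$. By Markov's inequality and $1+x\le e^x$, each inequality in (3.6), with $9\log T/|\Gamma|$ in place of $\delta_\Gamma$, fails with probability at most $T^{-9}$.

Take a union bound over $k$ and over $m(z)+v\in T^{-2}\mathbb Z\cap[-T,T]$. The total probability is at most $14(2T^3+1)T^{-9}\le T^{-5}$. All functions in (3.6) are $2T$-Lipschitz, so passing to arbitrary $v$ costs at most $4/T\le\log T/|\Gamma|$.

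Faithfulness depends only on the errors indexed by $\Gamma$, which gives the independence statement. ∎

### A.4. Proof of Lemma 3.3

**Step 1. Size of the net.** It suffices to consider small $\sigma$. Put $R=\sigma^{-2/3}$ and $k=\lceil\log(1/\sigma)\rceil$. Every $\psi\in\mathcal F_\sigma$ satisfies $|\psi|\le\sigma^4$ outside $[-2R,2R]$. Also $|\psi^{(j)}|\le\sigma^{-j}\sqrt{j!}$, because the $j$-th Hermite polynomial has second moment $j!$ under the normal law.

Cover $[-2R,2R]$ by $\mathcal O(R/\sigma)$ intervals $[y_i-\sigma,y_i+\sigma]$. On each, expand $\psi$ in powers of $(y-y_i)/\sigma$ up to degree $k-1$. The coefficients lie in $[-1,1]$, and the remainder is at most $(k!)^{-1/2}\le\sigma^4$.

Two functions whose coefficients agree after rounding to multiples of $\sigma^4$ differ by at most $(k+2)\sigma^4\le\sigma^3$. Hence
$$\log|\mathcal N_\sigma|\le C\sigma^{-5/3}\log^2(1/\sigma)\le C\sigma^{-2}.$$

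**Step 2. A separating function.** Write $f=f_\sigma$, $s=s_\sigma$ and $V=I^\circ(\sigma)$. By (2.2) and scale-regularity,
$$I(\sigma)\le I(\sigma/2)\le4\Lambda(\sigma)^2/\sigma^2\le4\kappa V.$$
Lemma 2.1 then gives $J(\sigma)\le CV/\sigma^2$ and $\int s^4f\le12\kappa V/\sigma^2$.

Put $B_0=\sqrt{24\kappa}$ and $g(y)=s(y)\mathbf 1\{|s(y)|\le B_0/\sigma,\ |y|\le R\}$. The fourth-moment bound yields $V/2\le\int g^2f\le V$. For $|v|\le\sigma$,
$$\big\|g\sqrt{f(\cdot+v)}\big\|_2\le\sqrt V+\frac{B_0}\sigma\cdot\frac{|v|}2\sqrt{I(\sigma)}\le C\sqrt V.\tag{A.2}$$

Let
$$\Phi(v)=\int g(y)f(y+v)\,dy=\mathbb E\,(g*n_\sigma)(\varepsilon_1-v).$$
Then $\Phi'(0)=\int g^2f\ge V/2$. By (A.2) and the Cauchy-Schwarz inequality, $|\Phi''(v)|\le C\sqrt{VJ(\sigma)}\le CV/\sigma$ for $|v|\le\sigma$. So for a small dyadic $\theta\le1/4$ and $r=\theta\sigma$, we have $\Phi'\ge V/4$ on $[-4r,4r]$.

Take $\psi=\lambda\sigma\,g*n_\sigma$ with $0<\lambda\le1/(20B_0)$, so that $\psi\in\mathcal F_\sigma$. Jensen's inequality and (A.2) give $\mathbb E\,\psi^2(\varepsilon_1-v)\le C\lambda^2\sigma^2V$ for $|v|\le\sigma$. Thus, for $w,w'\in[r/4,4r]$,
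$$P^\psi_{-4}(w)-P^\psi_4(-w')\ge\big(\lambda\theta/8-C\lambda^2\big)\sigma^2V\ge2c_0\Lambda(\sigma)^2,$$
if $\lambda$ and $c_0$ are small enough constants.

Replacing $\psi$ by a nearest element of $\mathcal N_\sigma$ changes the left side by at most $3\sigma^3$. By (2.2), this is at most $c_0\Lambda(\sigma)^2$ for small $\sigma$. ∎

### A.5. Proof of Lemma 3.4

Let $\mu$ be the law of $X_1(0)$ under some member of $\mathcal M$. It satisfies the bounds of Assumption 3.2. Put $B=B(x_0,h)$ and $p=\mu(B)$, so that $0<p\le C_\phi\phi(h)\to0$.

**Case (i).** Let $\ell=(c_3p^{-1/\gamma})\wedge Th$, which tends to infinity. Construct a stationary sequence of labels in $\{0,1\}$ as follows. At each time, independently, the label is redrawn from the Bernoulli($p$) law with probability $1/\ell$, and is kept otherwise. Given the labels, draw the $X_t$ independently, from $\mu(\cdot\mid B)$ when the label is $1$ and from $\mu(\cdot\mid B^c)$ when it is $0$.

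The result is a stationary Markov chain with marginal law $\mu$, and
$$\beta(k)\le2p(1-1/\ell)^k\le Cp(\ell/k)^\gamma\le Ak^{-\gamma}$$
for small $c_3$. With $X_{t,T}=X_t(u)=X_t$, Assumptions 3.1–3.3 hold.

Consider the window of times $t$ with $t/T\in(4(j-1)h,4jh]$. Let $E_j$ be the event that no redraw in this window produces a $1$, and that at least one redraw occurs in its first half. On $E_j$, the chain avoids $B$ during the second half, so the open ball about $(u_j,x_0)$ is empty. The events $E_j$ are independent.

The window contains at most $5Th$ times, and its first half contains at least $\ell$. Given that no redraw produces a $1$, redraws occur independently, each with probability at least $1/(2\ell)$. Hence
$$\mathbb P(E_j)\ge(1-e^{-1/2})(1-p/\ell)^{5Th}\ge\tfrac13\exp(-10Thp/\ell).$$

By (i), $Thp/\ell\le1+Cc_1\log(1/h)$. Thus $\mathbb P(E_j)\ge c\sqrt h$ when $c_1$ is small. There are $\lfloor1/(4h)\rfloor$ windows, so some $E_j$ occurs with probability tending to one.

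**Case (ii).** The set $S$ has positive diameter, since its small ball probabilities tend to zero. By connectedness, for small $h$ there is $x_1\in S$ with $d(x_0,x_1)=h$.

Let the $X_t(u)=X_t$ be i.i.d. with law $\mu$. In row $T$ of the array, put $X_{t,T}=x_1$ if $d(X_t,x_0)<h$, and $X_{t,T}=X_t$ otherwise. Leave the other rows unchanged.

The entries of each row are independent. Definition 2.1 holds with $U_{t,T}=2Th\,\mathbf 1\{X_t\in B\}$ in row $T$, because
$$\mathbb E\,U_{t,T}^\rho\le(2Th)^\rho C_\phi\phi(h)\le2^\rho C_\phi c_1\le C_U$$
for small $c_1$. No covariate in row $T$ is at distance less than $h$ from $x_0$, so all the open balls are empty. ∎
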